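# Active Learning of General Halfspaces with Local Queries: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a halfspace of bias $p$ under the Gaussian distribution on $\mathbb R^d$ when the learner may slightly edit an unlabeled example before asking for its label. Diakonikolas, Kane and Ma showed that about $d/p$ queries are needed without edits, unless the pool of examples is exponentially large, while about $1/p+d$ unrestricted membership queries suffice. We determine what lies in between. Suppose that an edit may have $\rho$ times the length of a typical example. For polynomial-size pools and essentially all $d^{-3/2}\le\rho\le 1/\log(1/p)$, the query complexity of reaching error $\epsilon\ll p$ is, up to constant factors,
$$\frac{1}{p\,\big(\rho\log(1/p)\big)^{2/3}}\;+\;d\log\frac{p\log(1/p)}{\epsilon}.$$
In particular, edits of Euclidean length $1$ bring the cost down from about $d/p$ to about $d^{1/3}/p+d$. The lower bound is information-theoretic and holds without noise. The algorithm runs in polynomial time and tolerates adversarial label noise of rate $\Omega(\min\{\epsilon,\rho p\})$. We also show that, in general, the tolerance $\rho p$ cannot be improved by a polynomial factor.

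## 1 Introduction

Interactive learning is usually studied in one of two models. In pool-based active learning, the learner receives unlabeled examples and makes *label queries* on the examples of its choice. With *membership queries* [Ang88], it may ask about any point. The second model is stronger, but synthetic points can be unintelligible to a human annotator [BL92]. For this reason, Awasthi, Feldman and Kanade [AFK13] proposed *local* queries, which must stay close to a sampled example. Their work and its sequel [BDS20] concern polynomial-time learnability over the Boolean cube. Our concern is the number of queries.

General halfspaces under the Gaussian distribution separate the two classical models. Let $p$ be the bias of the target, that is, the mass of its smaller class. Diakonikolas, Kane and Ma [DKM24] proved that a learner with a pool of $m$ points needs $\tilde\Omega(d/(p\log m))$ label queries to reach error $p/2$. They also gave an agnostic learner that makes $\tilde O(1/p+d\,\mathrm{polylog}(1/\epsilon))$ membership queries. Later work extended the separation to ReLUs [DKM26], studied query synthesis for general classes [WD26], and showed that pools of unbounded size can replace membership queries for halfspaces [Sha26].

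In all of these comparisons, a query is either an unedited example or an arbitrary point. We ask:

> *How far must queries move away from the data in order to break the $d/p$ barrier?*

Call a query **$\rho$-local** if it lies within Euclidean distance $\rho\sqrt d$ of a pool point. A typical example has length $\sqrt d$, so $\rho$ is the relative size of the edit. Let $H_p$ be the class of halfspaces with bias in $[p/2,2p]$. Define $t$ by $\Pr[N(0,1)>t]=p$, so that $t^2=\Theta(\log(1/p))$, and set
$$k_\rho=(\rho t^2)^{-2/3},\qquad d_m=\frac{d}{(t^4+\log d)\log m}.$$
Throughout, $c$ and $C$ are sufficiently small and sufficiently large absolute constants, and we assume $p\le c$ and $\epsilon\le cp$.

**Theorem 1.1 (Main Lower Bound).** *Suppose that $m\ge d$ and $\min\{k_\rho,d_m\}\ge C$. Even with noiseless labels, every algorithm that learns $H_p$ to error $\epsilon$ from a pool of $m$ points makes*
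$$\Omega\Big(\frac{\min\{k_\rho,d_m\}}{p}+d\log\frac{pt}{\epsilon}\Big)$$
*$\rho$-local queries.*

At $\rho=0$ this is a bound of the form proved in [DKM24]. For $\rho>0$ it leaves room for polynomial savings as soon as $\rho$ is polynomially larger than $d^{-3/2}$, which corresponds to edits of length only $1/d$. Our second result shows that these savings can be attained.

**Theorem 1.2 (Main Algorithmic Result).** *Suppose that $C\le k_\rho\le d/t^2$ and $d\ge C\log(1/\epsilon)$. There is an algorithm that uses a pool of $O(d/\epsilon)$ points, runs in time $\mathrm{poly}(d/\epsilon)$, makes*
$$O\Big(\frac{k_\rho}{p}+d\log\frac{pt}{\epsilon}\Big)$$
*$\rho$-local queries, and properly learns $H_p$ to error $\epsilon$ under adversarial label noise of any rate $\nu\le c\min\{\epsilon,\rho p\}$.*

**Tightness of the Query Bound.** The two theorems match up to constant factors whenever $m\ge Cd/\epsilon$ and $C\le k_\rho\le d_m$. One end of this range is the label-query barrier $\tilde\Omega(d/(p\log m))$. The other is the membership-query bound $\tilde O(1/p+d)$. For edits of length $1$ and $p\le d^{-2/3}$, the cost is $\tilde O(d^{1/3}/p)$. A learner that makes no edits would need a pool of size $\exp(\tilde\Omega(d^{2/3}))$ to do as well.

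**Locality *vs* Noise Tolerance.** The membership-query learner of [DKM24] tolerates noise of rate $\Omega(\epsilon)$, whereas Theorem 1.2 also requires $\nu=O(\rho p)$. A restriction of this kind is necessary.

**Theorem 1.3.** *Let $0<\nu=\eta p\le\epsilon$ and $m\ge d/\nu$, and suppose that $D=\min\{d,\rho^{-2}\}\ge C\log^3m$. Every algorithm that learns $H_p$ to error $\epsilon$ under noise of rate $\nu$ from a pool of $m$ points makes*
$$\Omega\Big(\frac{D}{\log^5 m}\,\min\Big\{\frac1p,\frac{\eta^2}{\rho^2}\Big\}\Big)$$
*$\rho$-local queries.*

For example, take $\rho=d^{-1/2}$, $p=d^{-2/3}$, $\epsilon=cp$ and a polynomial-size pool. At noise rate $c\rho p$, the cost is $\tilde\Theta(d)$. At noise rate $d^\alpha\rho p$ with $0<\alpha\le1/3$, it is $\tilde\Omega(d^{1+2\alpha})$, and at $\alpha=1/3$ the full $d/p$ barrier returns. The proof is in Appendix B. We leave open the exact complexity at intermediate noise rates.

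**Relation to Prior Techniques.** Bisecting to the decision boundary and probing around the resulting point is an old idea [Bau91, LM05, CJW20]. The large effect of a short, well-aligned edit in high dimension is familiar from adversarial examples [GSS15]. We use the smoothed labels and the near-orthogonality condition of [DKM24], and the localization method of [ABL17, DKS18]. The two-sided shift in Lemma 2.4 is borrowed from proofs of the Mermin–Wagner theorem [Pfi81]. The main new ingredients are a proof that label queries cannot aim at the boundary (Lemma 2.4) and a noise-tolerant way of reaching the boundary along a very weak direction (Section 3.2).

### 1.1 Preliminaries

**Basic Notation.** We write $\varphi$ and $\bar\Phi$ for the density and the upper tail of $N(0,1)$. Logarithms are natural and $\mathrm{sign}(0)=1$. A halfspace $\mathrm{sign}(w^*\cdot x+t^*)$ with $\|w^*\|=1$ and $t^*>0$ has bias $\bar\Phi(t^*)$, and its smaller class is the negative one. We let $\mathrm{dist}(h,h')=\Pr_{x\sim N(0,I)}[h(x)\ne h'(x)]$.

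The inequalities $s\le\varphi(s)/\bar\Phi(s)\le s+1/s$, valid for $s>0$, have the following consequences, which we use freely.

- If $|s-t|\le10/t$, then $\bar\Phi(s)=\Theta(p)$ and $\varphi(s)=\Theta(pt)$.
- Every halfspace in $H_p$ has $|t^*-t|\le1/t$.
- Every halfspace with $|t^*-t|\le1/(4t)$ belongs to $H_p$.

**Problem Definition.** A labeling function assigns to each $x\in\mathbb R^d$ a possibly random label $y(x)\in\{\pm1\}$. A query at $x$ returns an independent draw of $y(x)$. We let $\mathrm{err}(h)=\Pr_{x\sim N(0,I)}[h(x)\neq y(x)]$.

**Definition 1.4 (Learning with Local Queries).** The learner receives $p,\epsilon,\rho$ and an unlabeled pool $x_1,\dots,x_m$ drawn i.i.d. from $N(0,I)$. It adaptively queries points $x$ with $\min_i\|x-x_i\|\le\rho\sqrt d$. It *learns $H_p$ to error $\epsilon$ under noise of rate $\nu$* if, whenever some $h^*\in H_p$ has $\mathrm{err}(h^*)\le\nu$, its output $\hat h$ satisfies $\mathrm{err}(\hat h)\le\epsilon$ with probability at least $2/3$.

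Our lower bounds allow arbitrary hypotheses $\hat h$. The statements labeled as Facts are standard and are proved in Appendix A.

## 2 Lower Bound for Local Queries: Proof of Theorem 1.1

We begin with the reason for the exponent. After $n$ queries, a learner should have seen about $K=np$ negative examples, which carry about $Kt^2$ nats of information on the target. With this much information, an edit can change the margin of a point by about $\rho t\sqrt K$. The margins of negative examples are spread over an interval of length about $1/t$, so the smallest of them should be about $1/(Kt)$. Hence no edit should change a label until $\rho t\sqrt K\approx1/(Kt)$, that is, until $K\approx k_\rho$.

The delicate step is the estimate of the smallest margin, because the learner chooses its points and may try to aim at the boundary. Counting paths in a decision tree, as in [DKM24], loses a factor exponential in $K$. That is too much for an event that concerns a single point. We will instead shift the target so that the margin of one point changes while the history of the learner stays the same.

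Our hard target is
$$h_W(x)=\mathrm{sign}\big(t-W\cdot x/\sqrt d\big),\qquad W\sim N(0,I).$$
Put $a_i=x_i/\sqrt d$ and $Z_i=W\cdot a_i$. A local query is a pair $(i,v)$ with $\|v\|\le\rho$. We say that it *visits* the point $i$. Its label is $\mathrm{sign}(t-Z_i-W\cdot v)$. The point $i$ is *hot* if $Z_i>t-3/t$. A hypothesis $\hat h$ is *accurate* if $h_W\in H_p$ and $\mathrm{dist}(\hat h,h_W)\le2\epsilon$.

**Fact 2.1.** *If $d/t^4$ is at least a large constant, then $h_W\in H_p$ with probability at least $0.99$. A fixed hypothesis is accurate with probability at most $O(\epsilon/(pt))^{d-1}\le e^{-d}$.*

Let $\kappa=1/(10\sqrt{t^4+\log d})$. The pool is *$K$-regular* if the Gram matrix $G$ of every set of at most $2K$ of the vectors $a_i$ satisfies $\|G-I\|\le\kappa$.

**Fact 2.2.** *There is an absolute constant $c_0>0$ such that, if $m\ge d$ and $1\le K\le c_0d_m$, then the pool is $K$-regular with probability at least $0.99$.*

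In the next two lemmas the pool is fixed. The first bounds what the learner knows. We state it for a richer kind of observation, which is also needed for Theorem 1.3.

Fix $\sigma\in(0,\infty]$ and a partition of $\mathbb R$ into finitely many left-open intervals, called *cells*. The breakpoints must lie in $[t-3/t,t+3/t]$ and include $t-3/t$. All cells but the leftmost are called hot. Let $q(J)$ be the $N(0,1)$-mass of the cell $J$, and let $q_{\min}$ be the least such mass.

A *probe* is a deterministic adaptive procedure. At step $j$ it picks a local query $(i_j,v_j)$ and observes the cell $Q_j$ containing $Z_{i_j}$, together with
$$Y_j=W\cdot v_j/\sigma+\xi_j,$$
where the $\xi_j$ are independent $N(0,1)$ variables. It halts after $n\ge1$ steps, or earlier if it has visited $K$ distinct hot points.

**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. Suppose that the pool is $K$-regular and $K\ge C_0n(p+\rho^2/\sigma^2)$. Put $\mathcal I=K\log(1/q_{\min})$, and assume that $\mathcal I\le d/200$. Then each of the following events has probability at most $0.01$:*

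1. *the probe visits $K$ hot points;*
2. *$|W\cdot v_j|>30\rho\sqrt{\mathcal I}$ at some step $j$;*
3. *a given hypothesis, computed from the transcript of the probe, is accurate.*

*Proof.* We first show that, for an absolute constant $A\ge1$, every set $S$ of at most $K$ points and all hot cells $J_i$,
$$\Pr[Z_i\in J_i\text{ for all }i\in S]\le\prod_{i\in S}A\,q(J_i).\tag{1}$$
By regularity, the density of $(Z_i)_{i\in S}$ is at most
$$\prod_{i\in S}\big(2\pi(1-\kappa)\big)^{-1/2}\exp\Big(-\frac{z_i^2}{2(1+\kappa)}\Big).$$
Since $\kappa t^2\le1/10$, each factor is $O(\varphi(z_i))$ on a bounded cell. Over the rightmost cell $(s,\infty)$, its integral is $O(\bar\Phi(s/\sqrt{1+\kappa}))=O(\bar\Phi(s))$. This proves (1).

Let $T$ be the transcript and $X$ the number of distinct hot points visited. Let $R$ be the sum of $\log(1/q(J))$ over the cells $J$ of these points. We bound the mutual information $I(W;T)$ from both sides.

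By (1), the posterior of $W$ given $T$ is supported on a set of prior mass at most $A^Xe^{-R}$. Its relative entropy from the prior is thus at least $R-X\log A$, and so
$$I(W;T)\ge\mathbf ER-(\log A)\,\mathbf EX.\tag{2}$$

For the upper bound we use the chain rule. Let $p'=\bar\Phi(t-3/t)=O(p)$. Let $q'$ be the distribution that gives each hot cell $J$ mass $eAq(J)$, and gives the leftmost cell mass $1-eAp'\ge e^{-2eAp'}$. On a repeated visit, $Q_j$ is already known. On a first visit, its conditional entropy is at most the conditional expectation of $\log(1/q'(Q_j))$. Therefore the $Q_j$ contribute at most $2eAp'n+\mathbf ER-\log(eA)\,\mathbf EX$ in total.

At every moment, the posterior density of $W$ is the standard Gaussian density times a log-concave function. Such a distribution has covariance at most $I$, by the Brascamp–Lieb inequality [BL76]. By the capacity bound for the Gaussian channel, each $Y_j$ contributes at most $\frac12\log(1+\rho^2/\sigma^2)\le\rho^2/(2\sigma^2)$. For large $C_0$ we obtain
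$$I(W;T)\le K/100+\mathbf ER-\log(eA)\,\mathbf EX.\tag{3}$$
Comparing (2) and (3) gives $\mathbf EX\le K/100$, and Markov's inequality bounds the first event. Since $R\le X\log(1/q_{\min})$, inequality (3) also gives $I(W;T)\le\mathcal I$.

We note that $\mathcal I\ge\log(2n)$, because $2n\le K/p'\le(1/p')^K$. Consider an event that has prior probability at most $\pi_0$ for every fixed value of $T$. By Fano's inequality, its true probability is at most
$$\frac{I(W;T)+\log2}{\log(1/\pi_0)}\le\frac{2\mathcal I}{\log(1/\pi_0)}.$$
For the second event we may take $\pi_0=2ne^{-450\mathcal I}\le e^{-449\mathcal I}$. For the third we may take $\pi_0=e^{-d}$, by Fact 2.1. ∎

The second lemma is the core of the proof. Together with Lemma 2.3, it says that below the barrier of [DKM24], adaptively chosen points come no closer to the boundary than random points do, up to a constant factor.

**Lemma 2.4.** *Suppose that the pool is $K$-regular, $K\le d$ and $\delta\le1/(2t)$. Consider a deterministic procedure that adaptively visits pool points and sees only their labels $\mathrm{sign}(t-Z_i)$. The probability that it visits fewer than $K$ hot points, and among them a point with $|Z_i-t|\le\delta$, is at most $6Kt\delta+0.01$.*

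*Proof.* We may assume that no point is visited twice. Let $L=\log(100K)$ and
$$\psi(z)=Lt^2\,\big(\max\{z-t+2/t,\,0\}\big)^2.$$
Given $W$, *mark* each point $i$ independently with probability $1-e^{-\psi(Z_i)}$. The procedure does not see the marks. Only hot points can be marked.

A point with $Z_i>t-1/t$ is unmarked with probability at most $e^{-L}$. So, outside an event $\mathcal B$ of probability at most $Ke^{-L}=0.01$, the first $K$ visited points of this kind are all marked.

A *history* $\mathsf h$ lists the labels and marks of the points visited before some step. It determines the next point, whose index we denote by $\ell$. Call $\mathsf h$ *admissible* if it has fewer than $K$ marks and all its negative points are marked. Fix such a history, with marked set $M$ and unmarked set $U$. The density of $W$, restricted to the event that $\mathsf h$ occurs, has the form
$$f(w)=e^{-\|w\|^2/2}\;F\big((w\cdot a_i)_{i\in M}\big)\prod_{i\in U}e^{-\psi(w\cdot a_i)}\,\mathbf 1\{w\cdot a_i\le t\}$$
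for some $F\ge0$. Call $w$ *good* for $\mathsf h$ if, when $W=w$, fewer than $K$ points of $U$ are hot and every $i\in U$ has $w\cdot a_i\le t-1/t$.

Suppose that the event in the lemma occurs and $\mathcal B$ does not. Then, just before the point with $|Z_i-t|\le\delta$ is visited, the history is admissible and $W$ is good for it. It therefore suffices to show that
$$\sum_{\mathsf h\text{ admissible}}\Pr\big[\mathsf h,\ W\text{ good},\ |Z_\ell-t|\le\delta\big]\le6Kt\delta.\tag{4}$$

*The shift.* Let $G$ be the Gram matrix of $M\cup\{\ell\}$. Put $\theta=G^{-1}e_\ell$, where $e_\ell$ is the coordinate vector of $\ell$, and let $u=\sum_i\theta_ia_i$. Then
$$u\cdot a_\ell=1,\qquad u\cdot a_i=0\ \ (i\in M),\qquad\|\theta\|\le2,\qquad\|u\|^2\le2.$$
Let $U'\subseteq U$ have at most $K$ points. The vector $(u\cdot a_i)_{i\in U'}$ is the image of $\theta$ under an off-diagonal block of a Gram matrix on at most $2K$ points. Hence
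$$\sum_{i\in U'}(u\cdot a_i)^2\le4\kappa^2.\tag{5}$$
In particular, $|u\cdot a_i|\le1$ for every $i\in U$.

Let $w$ be good and $0\le s\le1/t$, and compare $f(w)$ with $f(w\pm su)$. The factor $F$ does not change. The indicators remain equal to $1$. At points of $U$ that are not hot under $w$, the value of $\psi$ remains $0$. For the hot points of $U$, we use (5) and the inequality $\psi(z+r)+\psi(z-r)-2\psi(z)\le2Lt^2r^2$. This yields
$$f(w+su)\,f(w-su)\ge f(w)^2\exp\big(-s^2\|u\|^2-8Lt^2s^2\kappa^2\big)\ge e^{-2}f(w)^2,$$
since $2/t^2\le1$ and $8L\kappa^2\le1$. By the AM–GM inequality,
$$f(w)\le\frac e2\big(f(w+su)+f(w-su)\big).$$

*Summing up.* Integrate this inequality over good $w$ with $|w\cdot a_\ell-t|\le\delta$, and average over $s\in[0,1/t]$. We get
$$\begin{aligned}\Pr\big[\mathsf h,\ W\text{ good},\ |Z_\ell-t|\le\delta\big]&\le\frac{et}2\int_{-1/t}^{1/t}\Pr\big[\mathsf h,\ |Z_\ell-t-s|\le\delta\big]\,ds\\&\le et\delta\,\Pr\big[\mathsf h,\ Z_\ell\ge t-\tfrac3{2t}\big]\\&\le2et\delta\,\Pr[\mathsf h,\ \ell\text{ is marked}].\end{aligned}$$
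The last step holds because a point with $Z_\ell\ge t-\frac{3}{2t}$ is marked with probability at least $1-e^{-L/4}\ge1/2$. In any run, at most $K$ admissible histories are followed by a marked point. Summing over $\mathsf h$ gives (4). ∎

**Proof of Theorem 1.1.** Draw $W$ independently of the pool and of the learner's coins. By Fact 2.1, a successful learner outputs an accurate hypothesis with probability more than $1/2$.

Once the pool and the coins are fixed, a learner with $n$ queries has at most $2^n$ possible outputs. So $2^n\cdot O(\epsilon/(pt))^{d-1}\ge1/2$, which gives $n=\Omega(d\log(pt/\epsilon))$. This is the counting argument of [KMT93].

For the other term, let $K=\lfloor c_1\min\{k_\rho,d_m\}\rfloor$ with $c_1$ a small absolute constant, and suppose that $n\le K/(C_0p)$. By Fact 2.2, the pool is $K$-regular except with probability $0.01$. Fix such a pool and fix the coins.

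Consider the *simulated run*, in which each query $(i,v)$ is answered with the label of the unedited point $i$. Until it has visited $K$ hot points, this run is a probe with $\sigma=\infty$ and breakpoints $t-3/t$ and $t$. Here $q_{\min}=\Theta(p)$, so $\mathcal I=O(Kt^2)\le d/200$. Let $\delta=30\rho\sqrt{\mathcal I}$. Then
$$6Kt\delta=O(\rho t^2K^{3/2})=O(c_1^{3/2})\le0.01.$$
By Lemmas 2.3 and 2.4, except with probability $0.05$ the simulated run has all of the following properties:

- every edit satisfies $|W\cdot v_j|\le\delta$;
- every visited point satisfies $|Z_i-t|>\delta$;
- the output is not accurate.

The first two properties imply that every simulated answer is the true answer. By induction on the steps, the real run then coincides with the simulated one. So the real output is accurate with probability at most $0.06$, a contradiction. Hence $n>K/(C_0p)$. ∎

## 3 Robust Learning with Local Queries: Proof of Theorem 1.2

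Write $h^*(x)=\mathrm{sign}(w^*\cdot x+t^*)$. A random edit changes the margin $w^*\cdot x+t^*$ by about $\rho$. So if we had one point of margin $O(\rho)$, random edits of it would reveal $w^*$. Finding such a point by sampling costs about $1/(\rho pt)$ queries. We do better by first averaging a few negative examples. The average may be nearly orthogonal to $w^*$, but an edit along it reaches about $t\sqrt{k_\rho}$ times farther than a random one.

Set
$$k=\lceil k_\rho\rceil,\qquad\gamma=\rho/10,\qquad N=\lceil t\sqrt k\rceil,\qquad n_0=\lceil C_1k/p\rceil,$$
where $C_1$ is a large absolute constant that is fixed before $c$ and $C$.

> **Algorithm 1 (Learning a General Halfspace with Local Queries)**
>
> 1. *Weak direction.* Query $n_0$ pool points. Let $g$ be $-k^{-1/2}$ times the sum of the first $k$ that are labeled $-1$.
> 2. *Crossing.* For a pool point $x$ and $0\le j\le N$, put $s_j=\gamma j/N$ and $x^{(j)}=\sqrt{1-s_j^2}\,x+s_jg$. For each of $n_0$ fresh pool points, query $x^{(0)}$ and $x^{(N)}$. Take a point whose labels are $-1$ and $+1$, in this order. By bisection, find $j$ such that $x^{(j)}$ and $x^{(j+1)}$ are labeled $-1$ and $+1$. Set $b=x^{(j)}$.
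> 3. *Warm start.* Consider the labeling function $y_b(z)=y(\sqrt{1-\gamma^2}\,b+\gamma z)$. Apply Fact 3.1 to it with $\zeta=1/2$. Then apply Lemma 3.2 repeatedly, from $\sigma=1/2$ until $\sigma\le1/t$. The learner generates all the points $z$ itself. Let $w_0$ be the resulting direction.
> 4. *Refinement.* Starting from $(w_0,t)$ and $\sigma=1/t$, apply Lemma 3.2 repeatedly to $y$, until $\sigma$ is a small enough constant multiple of $\epsilon/(pt)$. Obtain the samples from fresh pool points by rejection sampling. Output the final halfspace.
>
> Abort if a search fails, the pool runs out, or a query would not be $\rho$-local.

Steps 1 and 2 make $O(k/p+\log N)=O(k_\rho/p)$ queries. Steps 3 and 4 make $O(d\log t)$ and $O(d\log(p/\epsilon))$ queries, respectively. This is the claimed total, and the running time is polynomial. It remains to prove correctness.

### 3.1 Refinement by Localization

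This subsection is a version of the localization method of [DKS18, DKM24], with $O(d)$ queries per round.

**Fact 3.1.** *For every $\zeta>0$ there is $c_\zeta>0$ such that the following holds. Let $h=\mathrm{sign}(w\cdot z+\tau)$ with $\|w\|=1$, $|\tau|\le4$ and $\mathrm{err}(h)\le c_\zeta$. From $O_\zeta(d)$ labeled Gaussian points, one can efficiently compute a unit vector and a threshold that are within $\zeta$ of $w$ and $\tau$, with probability at least $1-e^{-d}$.*

**Lemma 3.2.** *Let $h=\mathrm{sign}(w\cdot x+\tau)$ with $\|w\|=1$. Suppose that we know $\sigma\le1/2$, a unit vector $w_0$ and a number $\tau_0$ such that $\|w_0-w\|\le\sigma$, $|\tau_0-\tau|\le\sigma$ and $\sigma|\tau|\le2$. Let $\mathcal D=N(-\tau_0w_0,\,I-(1-\sigma^2)w_0w_0^\top)$.*

1. *The density of $\mathcal D$ with respect to $N(0,I)$ is bounded by a known number $B=O(1/(\sigma\varphi(\tau)))$.*
2. *Suppose that $\mathrm{err}(h)/(\sigma\varphi(\tau))$ is at most a small absolute constant. From $O(d)$ labeled samples of $\mathcal D$, one can efficiently compute a unit vector and a threshold that are within $\sigma/2$ of $w$ and $\tau$, with probability at least $1-e^{-d}$.*

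*Proof.* The maximum of the density ratio is $B=\sigma^{-1}\exp\big(\tau_0^2/(2-2\sigma^2)\big)$. Our assumptions give $\tau_0^2/(1-\sigma^2)\le\tau^2+O(1)$, which proves the first part.

For the second part, write a sample of $\mathcal D$ as $x=z-(1-\sigma)(w_0\cdot z)w_0-\tau_0w_0$ with $z\sim N(0,I)$. Write $w=\alpha w_0+w^\perp$ with $w^\perp\perp w_0$, so that $\alpha\ge1-\sigma^2/2$ and $\|w^\perp\|\le\sigma$. Then
$$h(x)=\mathrm{sign}\big((w_0+v)\cdot z+\beta\big),\qquad v=\frac{w^\perp}{\sigma\alpha},\qquad\beta=\frac{\tau/\alpha-\tau_0}{\sigma}.$$
Here $\|v\|\le8/7$ and $|\beta|\le3$. The noise rate under $\mathcal D$ is at most $B\,\mathrm{err}(h)$, which is a small constant. So Fact 3.1 applies to this halfspace in $z$.

Its unit normal has inner product at least $1/2$ with $w_0$. Rescaling the estimate so that this inner product becomes $1$ gives $(v,\beta)$ to within $O(\zeta)$. Finally,
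$$(w,\tau)=\frac{(w_0+\sigma v,\ \tau_0+\sigma\beta)}{\sqrt{1+\sigma^2\|v\|^2}}.$$
Since $\sigma|\tau_0|=O(1)$, the right side is an $O(\sigma)$-Lipschitz function of $(v,\beta)$ on bounded sets. Taking $\zeta$ to be a small constant completes the proof. ∎

### 3.2 Finding a Point Near the Boundary

Let $\nu_0=c\rho p$, and let $\chi(x)=\Pr[y(x)\ne h^*(x)]$, so that $\mathbf E\chi\le\nu_0$ under $N(0,I)$. The identity $\rho t^2k_\rho^{3/2}=1$ gives
$$n_0(N+1)\nu_0=O(c/t).\tag{6}$$

For the analysis, extend the points of Step 1 to an infinite i.i.d. sequence. Define $g$ from the first $k$ points of the sequence on which $h^*=-1$. With probability at least $0.98$, the first $n_0$ points include these $k$ points and, by (6), are all labeled correctly. In that case this $g$ is the one computed by the algorithm. We work with this $g$ from now on.

The edited points are not standard Gaussian, and an edit of length $r$ in a fixed direction can greatly increase the noise rate once $r\gg1/t$. The next lemma shows that the randomness of $g$ prevents this.

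**Lemma 3.3.** *Let $x\sim N(0,I)$ be independent of $g$, and let $0\le s\le\gamma$. Then $\mathbf E\,\chi(\sqrt{1-s^2}\,x+sg)\le e^2\nu_0$.*

*Proof.* We use Nelson's hypercontractive inequality [Nel73] in its two-function form. If $X$ and $Y$ are $s$-correlated standard Gaussian vectors, and $\alpha,\beta>0$ satisfy $\alpha\beta\ge s^2$, then
$$\mathbf E[F(X)G(Y)]\le\|F\|_{1+\alpha}\|G\|_{1+\beta},$$
where the norms are taken with respect to $N(0,I)$.

The $k$ negative points have joint density at most $(2/p)^k$ with respect to $k$ independent Gaussians. So the density $G$ of $g$ with respect to $N(0,I)$ is at most $(2/p)^k$, and it has mean $1$. The quantity to be bounded is $\mathbf E[\chi(X)G(Y)]$.

Take $\alpha=1/\log(1/\nu_0)$ and $\beta=1/(k\log(2/p))$. Then
$$\|\chi\|_{1+\alpha}\le\nu_0^{1-\alpha}=e\nu_0,\qquad\|G\|_{1+\beta}\le(2/p)^{k\beta}=e.$$
We have $\log(2/p)\le t^2$. Since $p\le c$, we also have $\log(1/\nu_0)\le\log(t^2k_\rho^{3/2}/p^2)\le k_\rho t^2$. Therefore $\alpha\beta\ge1/(2k_\rho^2t^4)\ge\rho^2\ge s^2$, as required. ∎

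**Lemma 3.4.** *With probability at least $0.9$, Steps 1 and 2 make only $\rho$-local queries and return a point $b$ with the following properties.*

1. *$h^*(\sqrt{1-\gamma^2}\,b+\gamma z)=\mathrm{sign}(w^*\cdot z+\tau)$ for all $z$, where $|\tau|\le4$.*
2. *This halfspace has error $O(c/t)$ with respect to $y_b$.*
3. *The query $\sqrt{1-\gamma^2}\,b+\gamma z$ is $\rho$-local whenever $\|z\|\le3\sqrt d$.*

*Proof.* *The direction.* Write $g=\lambda w^*+g^\perp$, where $g^\perp$ is a standard Gaussian on the orthogonal complement of $w^*$. We have $\lambda\ge t^*\sqrt k$ and $\mathbf E\lambda\le(t^*+1/t^*)\sqrt k$. By Markov's inequality applied to $\lambda-t^*\sqrt k$, with probability at least $0.99$,
$$t\sqrt k/2\le\lambda\le2t\sqrt k.$$

*Locality.* A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Since $d\ge C\log(1/\epsilon)$, with probability at least $0.99$ this happens neither to $g^\perp$ nor to any pool point of Step 2. As $k\le2d/t^2$, we then have $\|g\|\le4\sqrt d$, and so
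$$\|x^{(j)}-x\|\le\gamma^2\|x\|+\gamma\|g\|\le5\gamma\sqrt d.$$
The point in the third property is within $\gamma^2\|b\|+3\gamma\sqrt d\le4\gamma\sqrt d$ of $b$. Since $\rho=10\gamma$, all these queries are $\rho$-local.

*Noise.* There are $n_0(N+1)$ candidate points $x^{(j)}$. Each has the form considered in Lemma 3.3. So does $\sqrt{1-\gamma^2}\,x^{(j)}+\gamma z$ for an independent $z\sim N(0,I)$, with $s=s_j\sqrt{1-\gamma^2}$. Draw a label for every candidate in advance. By Lemma 3.3, (6) and Markov's inequality, with probability at least $0.98$ all these labels are correct and
$$\sum_{x,j}\mathbf E_z\,\chi\big(\sqrt{1-\gamma^2}\,x^{(j)}+\gamma z\big)=O(c/t).$$
This gives the second property, whichever candidate is selected.

*Crossing.* Let $\mu(x)=w^*\cdot x+t^*$. If $-\gamma\lambda<\mu(x)<0$, then $w^*\cdot x<0$, and hence $\mu(x^{(N)})\ge\mu(x)+\gamma\lambda>0$. Now
$$\gamma\lambda\ge\frac{\rho t\sqrt{k_\rho}}{20}=\frac1{20\,t\,k_\rho}.$$
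So each fresh point satisfies this condition with probability $\Omega(p/k)$. For large $C_1$, Step 2 finds a point with labels $-1,+1$ with probability at least $0.99$.

Any point with these labels has $\sqrt{1-\gamma^2}\,|w^*\cdot x|\le t^*+\gamma\lambda$. Since $\gamma\lambda\le1$, this gives $|w^*\cdot x|\le2t$. On $[0,\gamma]$, the function $s\mapsto\mu(\sqrt{1-s^2}\,x+sg)$ is therefore Lipschitz with constant $\lambda+4\gamma t\le3N$. It changes sign between $s_j$ and $s_j+\gamma/N$, so $|\mu(b)|\le3\gamma$. The first property follows, because
$$\tau=\frac{\sqrt{1-\gamma^2}\,\mu(b)+(1-\sqrt{1-\gamma^2})\,t^*}{\gamma}\qquad\text{satisfies}\qquad|\tau|\le3+\gamma t^*\le4.$$
The failure probabilities, including that of Step 1, sum to less than $0.1$. ∎

**Proof of Theorem 1.2.** Condition on the event of Lemma 3.4. Steps 3 and 4 use fresh randomness. They have $O(\log(1/\epsilon))$ rounds in total, each of which fails with probability at most $e^{-d}$.

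In Step 3, we have $|\tau|\le4$, the noise rate is $O(c/t)$, and every round has $1/t<\sigma\le1/2$. So Fact 3.1 and Lemma 3.2 apply, and they yield $\|w_0-w^*\|\le1/t$. Each sampled $z$ is a contraction of a standard Gaussian vector, shifted by a vector of length at most $5$. With probability at least $0.99$, all of them have norm at most $3\sqrt d$, and then all the queries are $\rho$-local.

In Step 4, the initial pair $(w_0,t)$ is within $\sigma=1/t$ of $(w^*,t^*)$ in both components, and $\sigma t^*\le2$. Every round has $\sigma\varphi(t^*)=\Theta(\sigma pt)=\Omega(\epsilon)$. Since $\nu\le c\epsilon$, Lemma 3.2 applies in every round.

All queries in Step 4 are unedited pool points. By the first part of Lemma 3.2, a round consumes $O(d/(\sigma pt))$ pool points in expectation. These numbers form a geometric series with sum $O(d/\epsilon)$. Since also $n_0=O(d/\epsilon)$, a pool of size $O(d/\epsilon)$ suffices with probability at least $0.99$.

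Finally, two halfspaces with the same threshold $t^*$ and angle $\theta\le\pi/2$ are at distance at most $\frac12\sin(\theta)\,e^{-(t^*)^2/2}$ [DKS18, Lemma 4.2]. Changing the threshold by at most $\sigma\le1/t$ adds $O(\sigma pt)$. So the output has error at most $\nu+O(\sigma pt)\le\epsilon$. The total failure probability is less than $1/3$. ∎

## Appendix

Appendix A proves the three standard facts used above. Appendix B proves the lower bound for noisy labels.

## A Omitted Proofs from Sections 2 and 3

**Proof of Fact 2.1.** The threshold of $h_W$ is $t\sqrt d/\|W\|$. With probability at least $0.99$, it differs from $t$ by $O(t/\sqrt d)\le1/(4t)$. This proves the first claim.

For the second, take two halfspaces in $H_p$ with negative regions $\{w_i\cdot x>t_i\}$, where $\|w_i\|=1$ and $t_1\le t_2$. Write $w_2=\cos(\theta)w_1+\sin(\theta)u$ with $\theta\in[0,\pi]$ and $u\perp w_1$ a unit vector. Let $r=\min\{\theta/2,1/t\}$, and consider the points with
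$$t_1<w_1\cdot x\le t_1+r,\qquad u\cdot x\le-1.$$
If $\theta\le\pi/2$, they satisfy $w_2\cdot x\le t_1+r-\sin\theta\le t_2$. Otherwise they satisfy $w_2\cdot x\le0$. In both cases the halfspaces disagree on them, so their distance is $\Omega(rpt)$.

Two targets for which the same hypothesis is accurate are at distance at most $4\epsilon\le4cp$. Their angle is therefore $O(\epsilon/(pt))$. The direction of $W$ is uniform, and a spherical cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$. ∎

**Proof of Fact 2.2.** The singular values of a $2K\times d$ standard Gaussian matrix are within $\sqrt{2K}+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$ [DS01]. Take $s=O(\sqrt{K\log m})$ and a union bound over the at most $m^{2K}$ sets of $2K$ points. All their Gram matrices, and hence those of all smaller sets, satisfy $\|G-I\|=O(\sqrt{K\log m/d})$. For small $c_0$ this is at most $\kappa$. ∎

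**Proof of Fact 3.1.** We have $\mathbf E[h(z)]=1-2\bar\Phi(\tau)$ and $\mathbf E[z\,h(z)]=2\varphi(\tau)w$. By the Cauchy–Schwarz inequality, replacing $h$ by $y$ changes each of these by at most $2\sqrt{c_\zeta}$.

For a unit vector $u$, we have $|u\cdot z\,y(z)|=|u\cdot z|$, so $z\,y(z)$ is $O(1)$-subgaussian. By a union bound over a net of the sphere, $O(d/r^2)$ samples estimate both expectations to within $r$, with probability at least $1-e^{-d}$.

Invert the first formula and normalize the second. Since $|\tau|\le4$, this recovers $\tau$ and $w$ to within $O(r+\sqrt{c_\zeta})$, provided that $r$ and $c_\zeta$ are small. ∎

## B Lower Bound under Label Noise: Proof of Theorem 1.3

We blur the boundary at a scale $\sigma$, so that an edit reveals only about $\rho^2/\sigma^2$ nats. Note that $t^2\le2\log(1/p)\le2\log m$. For a small absolute constant $c_2$, set
$$\sigma=\frac{c_2\eta}{\log m},\qquad K=\Big\lfloor\frac{c_2D}{\log^3m}\Big\rfloor.$$
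Then $1\le K\le c_0d_m$, and Facts 2.1 and 2.2 apply. Draw $W\sim N(0,I)$ and let
$$y(x)=\mathrm{sign}\big(t-W\cdot x/\sqrt d-\sigma\xi\big),\qquad\xi\sim N(0,1).$$

*The noise rate.* Suppose that $h_W\in H_p$, with threshold $t^*$. Then $\|W\|\ge\sqrt d/2$. So a point at distance $|u|$ from the boundary is mislabeled with probability at most $e^{-u^2/(8\sigma^2)}$. Since $\sigma t^*\le1$,
$$\mathrm{err}(h_W)\le\varphi(t^*)\int_{\mathbb R}e^{t^*|u|-u^2/(8\sigma^2)}\,du=O(\sigma pt)\le\nu.$$
As $\nu\le\epsilon$, a successful learner outputs an accurate hypothesis with probability more than $1/2$. By Fact 2.1 it must make at least one query. Suppose that it makes
$$n\le\frac{K}{C_0(p+\rho^2/\sigma^2)}\tag{7}$$
queries, so that in particular $n\le m$. Fix its coins and a $K$-regular pool.

*The probe.* Divide $(t-3/t,t+3/t]$ into cells of a common length $\Delta\in[\sigma/(200n),\sigma/(100n)]$, and add the two unbounded cells. Since $m\ge d/(\eta p)$, we have $q_{\min}\ge m^{-O(1)}$. Therefore
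$$\mathcal I=O(K\log m)\le d/200,\qquad30\rho\sqrt{\mathcal I}=O(\sqrt{c_2}/\log m)\le1/t.$$
In the notation of Lemma 2.3, the true answer to the $j$-th query is $\mathrm{sign}(t-Z_{i_j}-\sigma Y_j)$. The probe runs the learner with the following simulated answers. It answers $+1$ on the leftmost cell and $-1$ on the rightmost cell. On a bounded cell, it uses the true formula with $Z_{i_j}$ replaced by the right endpoint of the cell.

*The simulation is faithful.* By Lemma 2.3, except with probability $0.03$, the probe completes all $n$ steps, every step has $|W\cdot v_j|\le1/t$, and the output is not accurate. Except with probability $0.01$, every step also has $\sigma|\xi_j|\le5\sigma\sqrt{\log m}\le1/t$. Then $|\sigma Y_j|\le2/t$, so all answers on the unbounded cells are correct.

An answer on a bounded cell can be wrong only if
$$|t-Z_{i_j}-W\cdot v_j-\sigma\xi_j|\le\Delta.$$
The variable $\xi_j$ is independent of $W$ and of the earlier steps. So this event has probability at most $\Delta/\sigma\le1/(100n)$ at each step.

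Including the chance of an irregular pool, the real output is accurate with probability at most $0.06$, a contradiction. Hence (7) fails, and
$$n=\Omega\Big(K\min\Big\{\frac1p,\frac{\sigma^2}{\rho^2}\Big\}\Big)=\Omega\Big(\frac{D}{\log^5m}\min\Big\{\frac1p,\frac{\eta^2}{\rho^2}\Big\}\Big).\qquad∎$$
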